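\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{Redistricting Ghost with Precincts Can Elect the Minority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Redistricting Ghost, a protocol of Mixon and Villar, two parties take turns assigning pieces of a state to districts. Its known fairness guarantees assume that the pieces are single voters. We analyze the game when they are precincts of two types, one leaning to each party. We ignore geography, and consider states with many districts and many more precincts per district. If the two types have different vote margins, however slightly, the party with the larger margin can win more than half of the seats with less than half of the vote. When the ratio of the margins is above an explicit threshold (a ratio of 3 suffices for precincts of equal population), we determine the limiting seats--votes curve exactly. For suitable precincts of unequal population, the loser of the popular vote wins nearly all of the seats.
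\end{abstract}

\section{Introduction}

In the 2012 elections to the US House of Representatives, Democratic candidates in Pennsylvania received more votes than Republican candidates, and won five of the state's eighteen seats. Outcomes like this one are a reason to look for a redistricting protocol: a game between the two parties whose rules lead to an acceptable map without a referee. The least we would ask of such a game is that it not hand most of the seats to the party with fewer votes.

Protocols are often analyzed as if maps were assembled from individual voters. Real maps are assembled from census blocks, precincts or, as in Iowa, whole counties. These units differ in population and in how strongly they lean, and the units of one party are seldom mirror images of the units of the other. We show that this difference alone can turn a fair protocol into a very unfair one.

\textbf{Redistricting Ghost:}
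In the protocol of Mixon and Villar \cite{MV}, players $A$ and $B$ alternate. A move assigns any unassigned precinct to any district, provided that the partial map can still be completed to a valid one. The protocol was proposed for precincts, but its guarantees were proved for single voters. In that setting a tied electorate splits the seats evenly \cite{MV}, and Liang and Amenta \cite{LA} showed that the minority comes within one seat of its proportional share. Liang and Amenta note that the game could be played with groups of voters, and they ask how it behaves in more realistic settings.

\textbf{Our results:}
As in both papers, preferences are known and the only constraint on districts is equal population. There are two types of precinct. A \emph{brick} has population $s$, and $B$ leads in it by $\beta$ votes. An \emph{apple} has population $t$, and $A$ leads in it by $\alpha$ votes. Let $y$ be the fraction of the population living in bricks, and put
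\[
\theta=\frac{\alpha s}{\alpha s+\beta t},\qquad \lambda=1-\theta .
\]
The popular vote is tied when $y=\theta$. The following results hold whichever player starts, in the limit of many districts and many more precincts per district.

First, we solve the game when $\beta/\alpha>1+\lambda^{-2}$ (Theorem~\ref{thm:main}). To win a fraction $x$ of the seats, $B$ needs exactly the brick share
\begin{equation}\label{eq:F}
F(x)=1-w^2+2u\lambda\ln w,\qquad\text{where } u=1-x \text{ and } w=\max(u,\lambda).
\end{equation}
For example, if all precincts are unanimous and bricks are six times as populous as apples, a tied vote gives $B$ about $64\%$ of the seats.

Second, the resulting bias can be almost total. For any vote share $\nu<1/2$, there are two precinct types, of unequal population, with which $B$'s seat share is arbitrarily close to $1-\sqrt{1-2\nu}$ or larger (Corollary~\ref{cor:all}). This is $80\%$ of the seats for $48\%$ of the vote, and $90\%$ for $49.5\%$.

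Third, majority rule fails for every pair of types with $\alpha\ne\beta$ (Theorem~\ref{thm:any}). So among two-type states with precincts of equal population, the symmetric one studied in \cite{MV,LA} is the only one in which the game respects the popular vote. The proportionality guarantee is just as fragile (Theorem~\ref{thm:sweep}).

\section{Related Literature}

The earlier analyses of Redistricting Ghost consider $j$ districts of $2m+1$ single voters each.

\begin{theorem}[Mixon and Villar \cite{MV}]\label{thm:MV}
If $j$ is even, $m>7j$, and the parties have equally many voters, then each player has a strategy that wins at least $j/2$ districts.
\end{theorem}

Liang and Amenta \cite{LA} proved that $2q(m+1)$ voters are enough for the minority to win $q$ districts, and that about $2q(m+1)j/(j+q)$ are necessary. The first bound comes from raising a score on $q$ chosen districts, and our Theorem~\ref{thm:any} starts from that argument. The second comes from cracking, which is one of the two ingredients of our strategy for $A$. Mixon and Villar also solved two small geographic instances by computer. We know of no earlier theorem about the game with precincts that are not symmetric between the parties.

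Other protocols are based on cake-cutting. Landau, Reid and Yershov \cite{LRY} split the state in two and let each party district one side. Their benchmark is the midpoint between a party's best and worst maps. Benad\`e, Procaccia and Tucker-Foltz \cite{BPT} showed, in a continuous model, that both parties can reach this midpoint up to rounding. Pegden, Procaccia and Yu \cite{PPY} found the exact outcome of their I-cut-you-freeze protocol in the absence of geography.

Bierbrauer and Polborn \cite{BP} take majority rule as their goal. They design a different two-party game, in which the winner of the popular vote cannot be denied a majority. Our results show that Redistricting Ghost lacks this property.

Chen and Rodden \cite{CR} found that concentration in cities tends to cost a party seats under neutrally drawn maps. In our model the party with the more lopsided precincts gains seats.

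Our proofs turn the game into one in which the players remove cells from columns, in the spirit of the box game of Chv\'atal and Erd\H{o}s \cite{CE}. We use no results about that game.

\section{Definitions and Notation}

The names ``brick'' and ``apple'' are taken from \cite{LA}. We measure population in a unit that makes $s$ and $t$ coprime positive integers, so equal populations means $s=t=1$. In the same unit, $0<\beta\le s$ and $0<\alpha\le t$. Whenever the leads differ, $B$ is the party with the larger one. He may be the minority or the majority.

There are $j$ districts, and in a valid map each has population $sM$, the population of $M$ bricks. There are $n$ bricks, and the rest of the state is apples. We take $M$ and $n$ to be multiples of $t$. A valid map then exists, since $t$ bricks and $s$ apples have the same population. Player $B$ maximizes the number of districts in which he has more votes, and $A$ minimizes it.

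We write $b_d$ and $a_d$ for the current numbers of bricks and apples in district $d$. In a full district $a_d=s(M-b_d)/t$, so $B$ carries it exactly when $b_d>\theta M$. Let $K=\lfloor\theta M\rfloor+1$. A district is \emph{won} once $b_d\ge K$. Its \emph{room} is $sM-sb_d-ta_d$.

\begin{lemma}\label{lem:legal}
If $d$ has room at least $st$ and at least $jt$ bricks are unplayed, then adding a brick to $d$ is legal.
\end{lemma}
\begin{proof}
Take a valid completion of the current position. If it adds a brick to $d$, we are done. Otherwise it adds at least $s$ apples to $d$, and at least $t$ bricks to some other district. Exchange $s$ of those apples with $t$ of those bricks.
\end{proof}

We picture district $d$ as a column of $M-b_d$ cells, and call the $j$ columns the \emph{diagram}. A brick removes the top cell of a column, and an apple leaves the diagram unchanged. The area $S$ of the diagram is $jM$ minus the number of bricks played. So $B$ wants to bring many columns down to height $M-K$ while keeping the area large.

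Fix $s,t,\alpha,\beta$ and $y\in[0,1]$. We consider sequences of games with
\[
j\to\infty,\qquad M/j\to\infty,\qquad n/(jM)\to y,
\]
and with either player moving first. A statement holds \emph{in large states} if it holds for all but finitely many games of every such sequence. The notation $o(1)$ refers to this limit.

The function $F$ in (\ref{eq:F}) is continuous. Its derivative is $2(w-\lambda)-2\lambda\ln w>0$, so it increases from $F(0)=0$ to $F(1)=1-\lambda^2$.

\section{Two Fairness Properties}

The limiting vote share of $B$ is
\begin{equation}\label{eq:vote}
\nu=\frac12+\frac12\Big(y\,\frac{\beta}{s}-(1-y)\frac{\alpha}{t}\Big),
\end{equation}
which is less than $1/2$ exactly when $y<\theta$.

For given precinct types, we say that the game \emph{respects majority rule} if, for every $y\ne\theta$, the loser of the popular vote gets at most $(1/2+o(1))j$ seats under optimal play. It does so in the setting of Theorem~\ref{thm:MV}, because the majority can treat some of its own voters as the opponent's and play as in a tie.

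The second property is \emph{proportionality}: a party's seat share should be close to its vote share. The minority's guarantee in \cite{LA} is of this kind. A short pairing argument shows that it does not survive any difference between the leads.

\begin{theorem}\label{thm:sweep}
Let $s=t$, $\beta>\alpha$ and $M>(2j+2)(\beta+\alpha)/(\beta-\alpha)$. If at least half of the precincts are bricks, then $B$ can win all $j$ districts.
\end{theorem}
\begin{proof}
Until one type runs out, $B$ answers each move by adding a precinct of the other type to the same district, and we call these two precincts matched. If he is opening the game, or $A$ has just filled the district, he moves arbitrarily. When a type first runs out, at most $j+1$ moves of each player are unmatched.

If apples ran out, at most $2j+2$ apples are unmatched. If bricks ran out, at most $2j+2$ bricks are unmatched. There are no more apples than bricks, so again at most $2j+2$ apples, played or not, are unmatched. Hence every district ends with $a_d-b_d\le 2j+2$ and $a_d+b_d=M$, and
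\[
2(\beta b_d-\alpha a_d)=(\beta-\alpha)M-(\beta+\alpha)(a_d-b_d)>0.\qedhere
\]
\end{proof}

For instance, let half of the precincts be unanimous for $B$, and let the other half vote $99.5\%$ for $A$. With enough precincts per district, $A$ has $49.75\%$ of the vote and no seats.

In Theorem~\ref{thm:sweep}, $B$ is the majority. To do well as a minority, he has to make use of the bricks that $A$ tries to waste.

\section{Strategy for the Brick Player}\label{sec:B}

Fix a target seat share $x\in(0,1)$, with $u$ and $w$ as in (\ref{eq:F}). Player $B$ will concede $\ell=\lfloor uj\rfloor$ districts. Let $h=M-K$, so that a district is won when its column has height at most $h$.

Player $B$ would like to finish districts one at a time. Then many of the bricks that $A$ scatters elsewhere land in districts that he takes later. But a finished district is a place where $A$ can waste bricks freely. So he compromises, lowering a growing set of columns to a falling ceiling. Put
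\[
c_P=\frac{hP}{\ell},\qquad P_0=\min\big(j,\lceil \ell M/h\rceil\big).
\]
Then $\ell/P_0\to w<1$, and in large states $P_0>\ell\ge3$. The strategy has stages $P=P_0-1,\dots,\ell$. At the start of stage $P$, $B$ marks all but the $P$ tallest columns, breaking ties arbitrarily. He then lowers the marked columns to height at most $c_P$. Since $c_\ell=h$, he has won $j-\ell\ge xj$ districts after the last stage.

He must also keep $A$ from filling districts with apples. Let
\[
g=\big\lfloor\theta M(\beta/\alpha-1)\big\rfloor-s-1,
\]
which is positive in large states when $\beta>\alpha$.

\begin{lemma}\label{lem:room}
If $d$ is not won, $a_d\le b_d+g+1$, and at least $jt$ bricks are unplayed, then adding a brick to $d$ is legal.
\end{lemma}
\begin{proof}
We have $b_d\le\theta M$ and $a_d\le\theta M\beta/\alpha-s$. Since $t\theta\beta/\alpha=s\lambda$, this gives $sb_d+ta_d\le sM-st$. Now apply Lemma~\ref{lem:legal}.
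\end{proof}

An apple played by $A$ is a \emph{threat} if it goes to a district $d$ that is not won and leaves $a_d>b_d+g$. Otherwise it is \emph{quiet}. The full strategy is Algorithm~\ref{alg:B}. It answers each threat at once, so every district that is not won satisfies $a_d\le b_d+g+1$. By Lemma~\ref{lem:room}, $B$ can follow it as long as $jt$ bricks are unplayed.

\begin{algorithm}[htb]
\SetAlgoNoLine
\tcp{Stage $P=P_0-1$ starts with the game. At each turn:}
\eIf{$A$ has just made a threat in district $d$}
 {Add a brick to $d$ (a \emph{defense})\;}
 {\While{$P>\ell$ and no marked column is taller than $c_P$}
   {Decrease $P$ by one, clear the marks, and mark all but the $P$ tallest columns\;}
  \eIf{some marked column is taller than $c_P$}
   {Add a brick to it (a \emph{stage move})\;}
   {Stop, and play arbitrarily from now on\;}}
\caption{Strategy for the Brick Player}
\label{alg:B}
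\end{algorithm}

The main point is that the length of a stage is controlled by the area alone.

\begin{lemma}\label{lem:stage}
If the area is $S$ at the start of stage $P$, then the stage contains at most $\max(S/P-c_P,0)+j$ stage moves.
\end{lemma}
\begin{proof}
Let $r_1\ge\dots\ge r_j$ be the heights at the start of the stage. For $i>P+1$ we have $r_i\le c_{P+1}=(1+1/P)c_P$. For the first stage this holds because $P_0=j$ or $c_{P_0}\ge M$, and for later stages it was achieved by the stage before.

If $r_{P+1}\le c_P$, there is nothing to do. Otherwise we use
\[
r_{P+1}-c_P\le\frac{r_1+\dots+r_P}{P}-c_P .
\]
Each $i>P+1$ with $r_i>c_P$ has $r_i-c_P\le c_P/P\le r_i/P$. So the marked columns exceed $c_P$ by at most $S/P-c_P$ in total. Rounding up adds less than one move per column.
\end{proof}

Defenses cost $B$ bricks. But $A$ has to prepare them with quiet apples, and each quiet apple is a turn on which she wastes no brick. The hypothesis of the next theorem makes this trade favorable to $B$.

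\begin{theorem}\label{thm:B}
Suppose $\beta/\alpha>1+\lambda^{-2}$, $0<x<1$ and $y>F(x)$. In large states, Algorithm~\ref{alg:B} wins at least $xj$ districts.
\end{theorem}
\begin{proof}
Consider any moment up to which $B$ has followed the algorithm without stopping. We show that at least $jt$ bricks are unplayed, so that he can go on.

Let $\kappa_P$ and $e_P$ be the numbers of quiet apples and of defenses so far in stage $P$. Between any two moves of $A$ that are not threats, $B$ makes a stage move. So if stage $P$ has had $N$ stage moves, $A$ has played at most $N+1-\kappa_P$ bricks in it, and $B$ has played $N+e_P$. By Lemma~\ref{lem:stage}, if the stage began with area $S$, then at its end (or now, if it is the current stage) the area is at least
\begin{equation}\label{eq:step}
\phi_P(S)+\kappa_P-e_P-(2j+1),\qquad\text{where }\phi_P(S)=S-2\max(S/P-c_P,0).
\end{equation}
The function $\phi_P$ is nondecreasing with slope at most one. It equals $(1-2/P)S+2c_P$ when $S\ge Pc_P$.

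Define $X_{P_0}=jM$, $G_{P_0}=0$, and
\[
X_P=(1-2/P)X_{P+1}+2c_P,\qquad G_P=(1-2/P)G_{P+1}+\kappa_P-e_P .
\]
Since $c_{P_0-1}<M$, we have $X_{P+1}\ge Pc_P$ for $P=P_0-1$. Also $X_P$ is a convex combination of $X_{P+1}$ and $Pc_P$. By induction, $Pc_P\le X_P\le X_{P+1}$ for every stage $P$.

To solve the recurrences, use the weights
\[
\omega_P=\frac{(\ell-1)(\ell-2)}{(P-1)(P-2)} .
\]
They satisfy $\omega_\ell=1$, $\omega_{P+1}=(1-2/P)\omega_P$ and $\omega_{P_0}\to w^2$. We get
\[
\omega_PG_P=\sum_{i=P}^{P_0-1}\omega_i(\kappa_i-e_i)\ \ge\ \omega_{P_0}\sum_{i=P}^{P_0-1}\kappa_i-\sum_{i=P}^{P_0-1}e_i .
\]
A district receives at least $g$ quiet apples before its first threat, and it is defended at most $K$ times. In large states $\omega_{P_0}g\ge K$, because $w^2(\beta/\alpha-1)\ge\lambda^2(\beta/\alpha-1)>1$. Hence $G_P\ge0$ for every stage that has begun.

In particular $X_{P+1}+G_{P+1}\ge Pc_P$, so $\phi_P$ is given by its linear formula at that point. Induction with (\ref{eq:step}) shows that the area at the end of stage $P$, or now if $P$ is the current stage, is at least
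\[
X_P+G_P-(2j+1)(P_0-P)\ \ge\ X_\ell-3j^2 .
\]
Finally,
\[
X_\ell=\omega_{P_0}\,jM+2\sum_{P=\ell}^{P_0-1}\omega_Pc_P
=\Big(w^2+2u\lambda\ln\frac1w+o(1)\Big)jM=\big(1-F(x)+o(1)\big)jM,
\]
since $\omega_Pc_P=(1+o(1))\,h\ell/P$ uniformly in $P$. The number of unplayed bricks is $n-jM$ plus the area. This is at least $(y-F(x)-o(1))jM$, which exceeds $jt$ in large states.
\end{proof}

\section{Strategy for the Apple Player}\label{sec:A}

We now show that $B$ can do no better.

\begin{theorem}\label{thm:A}
Suppose $\beta/\alpha\ge1+\lambda^{-1}$, $0<x<1$ and $y<F(x)$. In large states, $A$ can hold $B$ to fewer than $xj$ districts.
\end{theorem}

Player $A$ has two ways to waste bricks. She can \emph{crack}, by removing the top row of the diagram, or she can \emph{pack}, by emptying its shortest column. She will always do whichever is cheaper, measured on the right scale.

Again let $\ell=\lfloor uj\rfloor$. In this section $h=M-K+jt$, so $h\ge\lambda M$ and $h/M\to\lambda$.

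Since $B$ can block a district with apples, $A$ keeps a modified diagram. When she wants to add a brick to a district with room less than $st$, she imagines a \emph{phantom} brick there, which does not use her turn. Each column starts at height $M$ and loses its top cell, if it has one, whenever a real or phantom brick is added. So column $d$ has height at most $M-b_d$.

In this diagram, let $S$ be the area, $L$ the greatest height, and $T$ the number of nonempty columns. Let $R$ be the number of columns of height $L$, and $C$ the least positive height. Player $A$ follows Algorithm~\ref{alg:A} at every turn at which at least $jt$ bricks are unplayed. Her moves are legal by Lemma~\ref{lem:legal}. We count each reply of $B$ in the same phase as the move it follows.

\begin{algorithm}[htb]
\SetAlgoNoLine
\Repeat{a real brick has been played}{
 \If{no marked cell remains}
  {\tcp{Start a new phase}
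   \eIf{$R/\ell\le C/h$}
    {Mark the top cell of every column of height $L$ (crack)\;}
    {Mark every cell of one column of height $C$ (pack)\;}}
 Choose a column $d$ whose top cell is marked\;
 Add a real brick to $d$ if its room is at least $st$, and a phantom otherwise\;}
\caption{Strategy for the Apple Player}
\label{alg:A}
\end{algorithm}

Let $f$ be the number of phantoms so far, $a$ the number of apples, and $\pi=f+a$. The hypothesis of Theorem~\ref{thm:A} is used only in the following lemma.

\begin{lemma}\label{lem:phantom}
If $\beta/\alpha\ge1+\lambda^{-1}$, then $f\le\lambda^2\pi+jt$.
\end{lemma}
\begin{proof}
Just before the first phantom in $d$, its column has height at most $M-b_d<(t/s)a_d+t$. So $f\le(t/s)a+jt$. The hypothesis gives
\[
\frac ts=\frac{\alpha}{\beta}\cdot\frac{\lambda}{1-\lambda}\le\frac{\lambda^2}{1-\lambda^2}.
\]
Hence $(1-\lambda^2)f\le\lambda^2a+jt$.
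\end{proof}

Let $Z=\ell L+hT$ and $w_0=\max(\ell/j,\,h/M)$. Then $w_0\ge\lambda$ and $w_0\to w<1$. Our potential is
\[
\Psi=\max_{w_0\le\sigma\le1}\Psi_\sigma,\qquad
\Psi_\sigma=2\sigma Z-\sigma^2S-2\ell h(1+\ln\sigma)+\lambda^2\pi .
\]

\begin{lemma}\label{lem:phase}
Let $\eta=\sqrt{2M/(\ell h)}$. A completed phase raises $\Psi$ by at most $2\eta$ times the amount by which it lowers $Z$.
\end{lemma}
\begin{proof}
Plain letters refer to the start of the phase and primed letters to its end. Let $z=\min(R/\ell,\,C/h)$, and note that $z\le1/w_0$. We have $T\ge R\ge z\ell$ and $L\ge C\ge zh$. Hence $Z\ge2z\ell h$, and
\begin{equation}\label{eq:hook}
S\ge LT-(L-C)(T-R)\ge LT-(L-zh)(T-z\ell)=zZ-z^2\ell h .
\end{equation}

Let $\delta=\ell$ if the phase cracks and $\delta=h$ if it packs. The phase marks $z\delta\le M$ cells, and $Z'\le Z-\delta$. Each cell that $A$ removes is followed by the removal of at most one more by $B$, and of none if she used a phantom or he replied with an apple. So
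\begin{equation}\label{eq:drop}
S-S'\le2z\delta-(\pi'-\pi).
\end{equation}
Let $\sigma$ maximize $\Psi'_\sigma$, and write $\zeta=1/\sigma$. Since $\sigma\ge\lambda$,
\[
\Psi'-\Psi\le\Psi'_\sigma-\Psi_\sigma\le-2\sigma\delta+2\sigma^2z\delta=2\sigma^2\delta(z-\zeta).
\]
It remains to show that $z-\zeta\le\eta$.

We may assume $z>\zeta$. Then $\sigma>w_0$, so the derivative of $\Psi'_\sigma$ with respect to $\sigma$ is nonnegative at the maximizer. This says that $S'\le\zeta Z'-\zeta^2\ell h$, and so $S'\le\zeta Z-\zeta^2\ell h$. Together with (\ref{eq:hook}) and (\ref{eq:drop}), we get
\[
2M\ge S-S'\ge(z-\zeta)\big(Z-(z+\zeta)\ell h\big)\ge(z-\zeta)^2\ell h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
At the start of the game $Z=\ell M+hj$ and $S=jM$. The derivative of $\Psi_\sigma$ is then $-2(\sigma j-\ell)(\sigma M-h)/\sigma$, which is at most zero on $[w_0,1]$. So the initial potential is
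\[
\Psi_{w_0}=w_0^2\,jM-2\ell h\ln w_0=\big(1-F(x)+o(1)\big)jM .
\]
An opening move by $B$ adds at most one. The quantity $Z$ never increases and starts below $2jM$, so by Lemma~\ref{lem:phase} the completed phases add at most $4\eta jM$ in total. Here $\eta=O(j^{-1/2})$. An unfinished phase also satisfies (\ref{eq:drop}), and so adds at most $2M$. Therefore
\[
\Psi\le\big(1-F(x)+o(1)\big)jM
\]
for as long as $A$ follows the algorithm.

We claim that during this time more than $\ell$ columns are always taller than $h$. If not, consider the first moment when exactly $\ell$ are. Then $S\le\ell L+h(T-\ell)=Z-\ell h$, so by Lemma~\ref{lem:phantom}
\[
\Psi\ge\Psi_1=2(Z-\ell h)-S+\lambda^2\pi\ge S+\lambda^2\pi\ge S+f-jt .
\]
The number of real bricks played is at least $jM-S-f\ge(F(x)-o(1))jM$. In large states this is more than $n$, a contradiction.

So when $A$ stops following the algorithm, at least $\ell+1$ districts have $M-b_d>h$, that is, $b_d<K-jt$. Fewer than $jt$ bricks remain, so none of these districts is ever won. Thus $B$ wins at most $j-\ell-1<xj$ districts.
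\end{proof}

\section{Fairness Relative to the Popular Vote}

Since $F$ is continuous and strictly increasing, Theorems~\ref{thm:B} and~\ref{thm:A} together give the seats--votes curve.

\begin{theorem}\label{thm:main}
Suppose $\beta/\alpha>1+\lambda^{-2}$, and let $j\to\infty$, $M/j\to\infty$ and $n/(jM)\to y$. Whichever player starts, the fraction of districts that $B$ wins under optimal play tends to $F^{-1}(y)$ if $y\le1-\lambda^2$, and to $1$ otherwise.
\end{theorem}

For equal populations the hypothesis holds whenever $\beta\ge3\alpha$, since then $\lambda\ge3/4$. Table~\ref{tab:examples} gives three examples, computed from (\ref{eq:F}) and (\ref{eq:vote}).

\begin{table}[htb]
\centering
\begin{tabular}{cccccc}
\toprule
Brick & Apple & $s/t$ & Seats at a tied vote & Vote for half the seats & Vote for all seats\\
\midrule
95--5 & 35--65 & 1 & 56.5\% & 48.3\% & 61.3\%\\
100--0 & 0--100 & 6 & 63.9\% & 40.3\% & 75.0\%\\
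60--40 & 20--80 & 60 & 73.0\% & 43.1\% & 57.5\%\\
\bottomrule
\end{tabular}
\caption{Limiting shares for $B$ under optimal play. The first two columns give the $B$--$A$ vote in each type of precinct.}
\label{tab:examples}
\end{table}

Large, closely divided bricks push the bias as far as we like.

\begin{corollary}\label{cor:all}
Let $0<\nu<1/2$ and $0<x<1-\sqrt{1-2\nu}$. There are precinct types and a brick share $y$ for which $B$ has vote share $\nu$ and, in large states, can win at least $xj$ districts.
\end{corollary}
\begin{proof}
Take $t=\alpha=1$, $s=i^4$ and $\beta=i^3$ for an integer $i\ge3$. Then $\lambda=1/(i+1)$ and $\beta/\alpha>1+\lambda^{-2}$. By (\ref{eq:vote}), $B$ has vote share $\nu$ when $y=2\nu i/(i+1)$. We have $F(x)\le1-(1-x)^2<2\nu$, so $y>F(x)$ for large $i$. Apply Theorem~\ref{thm:B}.
\end{proof}

When $\beta$ is only a little larger than $\alpha$, threats are cheap and $B$ cannot afford to defend every district. He can still gain by defending a chosen set of districts and revising his choice once. We have not optimized the constant.

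\begin{theorem}\label{thm:any}
Suppose $\beta>\alpha$, and let $\varepsilon=\theta/125$. If $y\ge(1-\varepsilon)\theta$, then in large states $B$ can win at least $(1/2+\varepsilon)j$ districts. In particular, the game does not respect majority rule for any pair of types with $\alpha\ne\beta$.
\end{theorem}
\begin{proof}
Let $q=\lceil(1/2+\varepsilon)j\rceil$ and $H=\lfloor K/2\rfloor$. Player $B$ chooses a set $Q$ of $q$ districts and a subset $Q_1$ of $\lfloor j/4\rfloor$ of them. The \emph{score} of $Q$ is $\sum_{d\in Q}\min(b_d,K)$. Call a district \emph{held} if it is won or $a_d\le b_d$.

If $A$'s move leaves a district of $Q$ not held, $B$ defends by adding a brick there. Otherwise he makes a \emph{free move}, adding a brick to a district of $Q$ that is not won. Each of his moves raises the score by one, and is legal by Lemma~\ref{lem:room} while $jt$ bricks are unplayed.

During the \emph{opening}, his free moves go to districts of $Q_1$ with fewer than $H$ bricks. The opening ends when he is due a free move and there is no such district. It contains at most $jK/8$ free moves, at most $jK/8+1$ bricks from $A$, and at most $qK$ defenses. Since $n\ge(1-\varepsilon-o(1))jK$, the bricks last through it.

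At the end of the opening, $B$ replaces $Q\setminus Q_1$ by the $q-|Q_1|$ held districts outside $Q_1$ that have the most bricks. There are enough of these, and the score does not fall, because the old members of $Q$ are held. Suppose that $A$ has made $N$ moves so far, $a$ of them with apples. Let $\Gamma$ be the new score minus the number of moves $B$ has made. He has made at most $N$ moves, so
\begin{equation}\label{eq:gamma}
\Gamma\ge0\qquad\text{and}\qquad\Gamma\ge|Q_1|H-N .
\end{equation}

For a third bound, call a brick \emph{extra} if it was not placed by a free move. There are at least $N-a$ extra bricks. A district of $Q_1$ has received at most $K/2$ free moves. If it has $e$ extra bricks, they add at least $\min(e,K/2)\ge\theta e/2$ to its score, since $e\le M<K/\theta$.

Outside $Q_1$ every brick is extra. Give a district there the value $\min(b_d,K)$ if it is held and $0$ otherwise. In both cases its value is at least $\theta(b_d-a_d)$. The districts that $B$ selects are those of greatest value, and they make up at least a third of the districts outside $Q_1$. So they carry at least a third of the total value. Since $B$ has made at most $a$ defenses,
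\[
\Gamma\ge\frac{\theta}{3}(N-2a)-a\ge\frac{\theta N-5a}{3}.
\]
With (\ref{eq:gamma}), this gives $\theta|Q_1|H\le\theta N+\Gamma\le4\Gamma+5a\le5(2\Gamma+a)$.

Player $B$ now continues with the new $Q$ until its score is $qK$, when all its districts are won. He makes at most $qK-\Gamma$ moves in all. Player $A$ makes at most one more, and at least $a$ of hers are apples. So the number of bricks played is at most
\[
2qK+1-(2\Gamma+a)\le\Big(1+2\varepsilon-\frac{\theta}{40}+o(1)\Big)jK=\Big(1-\frac{9\varepsilon}{8}+o(1)\Big)jK .
\]
In large states this is less than $n-jt$, so all of his moves are legal.
\end{proof}

This failure does not depend on the precincts of one type having identical leads. If every lead is within a small $\rho$ of its nominal value, $B$ can play as though the leads were $\beta-\rho$ and $\alpha+\rho$. This changes $\theta$ and the popular vote by $O(\rho)$. So with $y=(1-\varepsilon/2)\theta$ and $\rho$ small enough, he still loses the vote and wins more than half of the seats.

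\section{Discussion}

The rules of Redistricting Ghost give both players the same moves. But when one party's precincts carry a larger lead, that party wins the race for any district it contests from an even start, and it can collect the precincts that its opponent discards. The fairness of the single-voter game depends on these races being exactly even.

For precincts of equal population, a rule closer to a sports draft avoids such races. The following observation is a turn-taking version of the split of Landau, Reid and Yershov \cite{LRY}.

\begin{observation}
Let $j$ be even, and let the state consist of two copies of a list $\mathcal H$ of precincts with equal populations and arbitrary leads. Suppose each player owns $j/2$ districts and may add precincts only to those. Then under optimal play $B$ wins $q_{\max}+q_{\min}$ districts, where these are the most and the fewest that he wins in a map of $\mathcal H$ with $j/2$ districts.
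\end{observation}
\begin{proof}
Pair each precinct with its copy. Either player can obtain exactly one precinct from every pair: take the other member of a pair that the opponent has just opened, and otherwise open a new pair. The player places these precincts according to his or her best map of $\mathcal H$. The opponent's districts also form a map of $\mathcal H$.
\end{proof}

In a large two-type state with $y<\theta$, spreading the bricks evenly shows that $q_{\min}=0$. So under this rule the minority gets at most half of the seats.

Several questions remain open. We have not determined the curve for $1<\beta/\alpha\le1+\lambda^{-2}$. It is not always given by $F$: for equal populations and $1/2<\lambda<1/\sqrt2$, Theorem~\ref{thm:sweep} gives $B$ every seat at $y=1/2<F(1)$. We also do not know whether more than two precinct types can give a minority more than $1-\sqrt{1-2\nu}$ of the seats. Finally, our curve is a limit for many districts, and our model has no geography. It would be useful to know how much of the bias remains with few districts, or when districts must be connected.

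\begin{thebibliography}{9}

\bibitem{BPT}
G.~Benad\`e, A.~D. Procaccia and J.~Tucker-Foltz.
You can have your cake and redistrict it too.
arXiv:2305.12079, 2023.

\bibitem{BP}
F.~J. Bierbrauer and M.~Polborn.
Competitive fair redistricting.
Working paper, 2024.

\bibitem{CR}
J.~Chen and J.~Rodden.
Unintentional gerrymandering: political geography and electoral bias in legislatures.
\emph{Quarterly Journal of Political Science} 8 (2013), 239--269.

\bibitem{CE}
V.~Chv\'atal and P.~Erd\H{o}s.
Biased positional games.
\emph{Annals of Discrete Mathematics} 2 (1978), 221--229.

\bibitem{LRY}
Z.~Landau, O.~Reid and I.~Yershov.
A fair division solution to the problem of redistricting.
\emph{Social Choice and Welfare} 32 (2009), 479--492.

\bibitem{LA}
J.-W. Liang and N.~Amenta.
The fairness of Redistricting Ghost.
arXiv:2401.07440, 2024.

\bibitem{MV}
D.~G. Mixon and S.~Villar.
Utility Ghost: gamified redistricting with partisan symmetry.
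arXiv:1812.07377, 2018.

\bibitem{PPY}
W.~Pegden, A.~D. Procaccia and D.~Yu.
A partisan districting protocol with provably nonpartisan outcomes.
arXiv:1710.08781, 2017.

\end{thebibliography}

\end{document}
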